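\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Lo}{L^*}
\newcommand{\So}{S^*}
\DeclareMathOperator{\spn}{span}

\title{Cauchy Frames and the Constant $4/\pi^2$:\\ The Limit of Robust Tensor Decomposition under Block Sparse Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthogonal third order tensor can often be recovered after some of its diagonal blocks have been overwritten. We determine how large these blocks can be. For every $\epsilon>0$, we construct $\mu$-incoherent tensors in dimension $n$, of rank $O(\epsilon^{-1/2})$, that no method can recover once the blocks have side $(4/\pi^2+\epsilon)\,n/\mu^2$, even if the blocks are disjoint and known. The constant is exact: known disjoint blocks of side up to $(4/\pi^2)\,n/\mu^2$ can always be corrected by linear algebra, whatever the rank, the condition number and the number of blocks. This follows from a classification of all unrecoverable tensors, which assumes neither incoherence nor genericity. They are those that contain an explicit system of components of Cauchy type. Under a condition on the supports of the components, the same constant governs unknown disjoint blocks and unknown overlapping intervals.
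\end{abstract}

\section{Introduction}
We study the limits of robust tensor decomposition. The input is a symmetric tensor
\begin{equation}\label{eq:model}
T=\Lo+\So\in\R^{n\times n\times n},\qquad \Lo=\sum_{i=1}^r\sigma_i\,u_i\otimes u_i\otimes u_i,
\end{equation}
where the $u_i$ are orthonormal, $\sigma_i>0$ and $\|u_i\|_\infty\le\mu/\sqrt n$. The perturbation $\So$ has arbitrary entries on $B$ diagonal blocks of side at most $d$, and is zero elsewhere. The goal is to find $\Lo$.

Anandkumar, Jain, Shi and Niranjan~\cite{AJSN} introduced this model to separate tensor methods from matrix methods. Their recovery theorem requires $d=O((n/r\mu^3)^{2/3})$, together with a bound on $B$ that depends on the overlap between blocks. For disjoint blocks, robust matrix PCA on the slices tolerates $d=O(n/r\mu^2)$~\cite{HKZ,NNSAJ}. We know of no better published worst case guarantee.

In the other direction, recovery is clearly impossible at $d=n/\mu^2$, where a component can fit inside a block. We show that the limit is lower than this by a constant factor. It is set by many components that rotate together while every entry outside the blocks stays fixed.

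\subsection{Summary of Results}
\paragraph{Lower bound: } Suppose that $rd\le n$ and $d\mu^2/n>(r\sin\frac{\pi}{2r})^{-2}$. We construct an input with a continuum of valid decompositions of rank $r$, all with the same $r$ disjoint blocks (Theorem~\ref{thm:lower}). The bound takes the values $1,\frac12,\frac49,\dots$ and tends to $4/\pi^2\approx0.405$.

\paragraph{Classification of all failures: } The components in this example form what we call a \emph{Cauchy frame}. For known blocks that partition the coordinates, an orthogonal tensor fails to be identifiable exactly when some of its components form a full Cauchy frame aligned with the blocks. One polynomial time algorithm recovers every other orthogonal tensor (Theorem~\ref{thm:class}).

\paragraph{Sharp threshold: } We prove that, as the rank grows, no Cauchy frame is flatter than our example. Recovery is therefore guaranteed whenever $d\le(4/\pi^2)\,n/\mu^2$ (Theorem~\ref{thm:upper}). This removes the factor $r$ from the best earlier bound and identifies the constant. At rank $r$, the critical value of $d\mu^2/n$ is $4/\pi^2+\Theta(r^{-2})$.

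\paragraph{Unknown blocks: } The lower bound holds all the more when the blocks are unknown, as they are in~\cite{AJSN}. In that setting we match it provided that the vectors $\sigma_iu_i$ and their differences do not have small supports (Corollary~\ref{cor:unknown}). For intervals of unknown position, number and overlap, the matching result is algorithmic.

\paragraph{Overview of techniques: } A symmetric tensor is orthogonal exactly when its slices commute. Our argument has three steps. \emph{(i)} Apart from two simple cases, if two orthogonal tensors agree outside the blocks, then their difference is orthogonal too. \emph{(ii)} If $L$, $D$ and $L+D$ are all orthogonal, then the inner products between the components of $L$ and those of $D$ obey a resolvent identity. This forces them to form Cauchy matrices. \emph{(iii)} The squared entries of an orthogonal Cauchy matrix that correspond to adjacent nodes are products of cross-ratios. We bound a weighted average of their logarithms by its value for equally spaced nodes, which is given by Wallis's product.

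\subsection{Applications}
\paragraph{Latent variable models with locally dependent noise: } Let $x=\sum_ih_iu_i+\sum_\alpha\xi_\alpha$, where the $h_i$ and $\xi_\alpha$ are independent and centered, and the noise vector $\xi_\alpha$ is supported on block $\alpha$. The third moment of $x$ then has the form~\eqref{eq:model}. Our example can be realized in this model with each $\xi_\alpha$ one-dimensional and all variances equal to one. Its components always span the same subspace, so the resulting models also have the same covariance. Whitening by the second moment therefore does not remove the ambiguity.

\subsection{Related Work}
\paragraph{Robust matrix and tensor decomposition: } The worst case guarantees for matrices tolerate a fraction of corruptions that decreases with the rank~\cite{CSPW,HKZ,NNSAJ}. The same is true of later guarantees for tensors of low Tucker rank, such as~\cite{DTMC}. Driggs, Becker and Boyd-Graber~\cite{DBB} analyze an atomic norm program suited to the CP rank. For a positive semidefinite matrix with a corrupted diagonal, Saunderson, Chandrasekaran, Parrilo and Willsky~\cite{SCPW} prove that $1/2$ is the sharp coherence threshold for minimum trace factor analysis. Their coherence is that of the whole column space. Ours concerns one component at a time, and our threshold applies to every method.

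\paragraph{Orthogonal tensors with structured corruptions: } The closest work is by Mickelin and Karaman~\cite{MK}. They observe that some commutation relations between slices are linear in the corrupted entries, and our algorithm starts from this idea. They recover \emph{generic} tensors under a known band pattern, which is larger than our patterns, when the dimension and the rank exceed a multiple of the bandwidth. For blocks, we determine the exceptional tensors exactly, and we need no lower bound on the rank.

\paragraph{Algebra of orthogonal tensors: } The description of orthogonal tensors by quadratic equations comes from Robeva~\cite{Rob} and from Boralevi, Draisma, Horobe\c{t} and Robeva~\cite{BDHR}. In that language, a line of orthogonal tensors is a pencil of Frobenius algebras. Bolsinov, Konyaev and Matveev~\cite{BKM} classify such pencils under a genericity assumption. Lemma~\ref{lem:line} is a statement of this kind for a fixed Euclidean form. We need it in degenerate cases as well, and prove it directly.

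\paragraph{Orthogonal Cauchy matrices: } These matrices are classical as the eigenvector matrices of rank one updates~\cite{BNS,Fas}. Our product formula~\eqref{eq:product} is a form of L\"owner's formula, as used in~\cite{GE}. To our knowledge, the sharp bound on their largest entry (Theorem~\ref{thm:overlap}) is new.

\section{Proposed Construction and Algorithm}
\paragraph{Notations: } We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $[P,Q]=PQ-QP$. The letters $a,b,c$ denote coordinates, and $x(a)$ is an entry of the vector $x$. Tensors are real, symmetric and of order three unless stated otherwise.

\paragraph{Tensor preliminaries: } Let $X_a=X(:,:,a)$ be a slice of $X$, and for $x\in\R^n$ let $X_x=X(I,I,x)=\sum_ax(a)X_a$. A tensor $L=\sum_{i\le r}\sigma_iu_i^{\otimes3}$ with orthonormal $u_i$ and $\sigma_i>0$ is \emph{orthogonal} of rank $r$. Its \emph{scaled components} are $v_i=\sigma_iu_i$. They satisfy
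\[
L=\sum_i\frac{v_i^{\otimes3}}{\|v_i\|^2},\qquad L_x=\sum_i\ip{v_i,x}\,u_iu_i^\top,\qquad L_{v_i}=v_iv_i^\top .
\]
They are the nonzero joint eigenvalues of the slices, so they are determined by $L$. We write $\ker L$ for the orthogonal complement of their span.

A tensor $X$ is orthogonal if and only if its slices commute~\cite{BDHR}. Indeed, commuting slices have a common orthonormal eigenbasis $(u_i)$. Then $X(u_i,u_j,I)=0$ for $i\ne j$, and by symmetry $X$ is diagonal in this basis.

\paragraph{Cauchy frames: } Choose any orthonormal vectors $e_1,\dots,e_q\in\R^n$ with $q\ge1$, called \emph{axes}, and a vector $v_\infty$ orthogonal to them, possibly zero. Choose weights $w_\alpha>0$ and distinct real poles $z_\alpha$ for $\alpha\in[q]$. Define
\[
v(\lambda)=v_\infty+\sum_{\alpha=1}^q\frac{w_\alpha}{\lambda-z_\alpha}\,e_\alpha,\qquad
R(\lambda)=\sum_{\alpha=1}^q\frac{w_\alpha^2}{\lambda-z_\alpha}-\|v_\infty\|^2\lambda .
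\]
The \emph{Cauchy frame} at level $t\in\R$, and its tensor, are
\[
F_t=\{v(\lambda):R(\lambda)=t\},\qquad C_t=\sum_{v\in F_t}\frac{v^{\otimes3}}{\|v\|^2}.
\]
The frame is \emph{deficient} if $v_\infty=0$ and $t=0$, and \emph{full} otherwise. An orthogonal tensor \emph{contains} $F_t$ if every vector of $F_t$ is one of its scaled components. The next lemma is proved in Appendix~\ref{app:frames}.

\begin{lemma}[Moving the level]\label{lem:frame}
The roots of $R=t$ are real and simple, and they alternate with the poles. The vectors of $F_t$ are orthogonal. A full frame is a basis of $\spn(v_\infty,e_1,\dots,e_q)$, and a deficient frame has $q-1$ vectors. For all $t,t'$,
\begin{equation}\label{eq:pencil}
C_t-C_{t'}=(t-t')\sum_{\alpha=1}^q\frac{e_\alpha^{\otimes3}}{w_\alpha}.
\end{equation}
\end{lemma}
Changing $t$ moves every vector of the frame. If each axis is supported in a block, then by~\eqref{eq:pencil} the tensor changes only inside the blocks.

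\paragraph{Corruption graphs: } Let $G$ be a graph on $[n]$ with a loop at every vertex, and let $N(a)$ be the neighborhood of $a$. A tensor $S$ is \emph{$G$-sparse} if $S_{abc}\ne0$ only when $a,b,c$ are pairwise adjacent. Coordinates $a,b$ are \emph{far} if $N(a)\cap N(b)=\emptyset$, and \emph{near} otherwise. In particular, $a$ is near itself. The slice $S_a$ is supported on $N(a)\times N(a)$, so
\begin{equation}\label{eq:far}
S_aS_b=0\quad\text{whenever $S$ is $G$-sparse and $a,b$ are far.}
\end{equation}
For blocks that partition $[n]$, we take $G$ to be the corresponding disjoint union of cliques. Two coordinates are then far exactly when they lie in different blocks.

\begin{algorithm}[t]
\caption{Recovery from a tensor $T$ and a corruption graph $G$}\label{alg}
\begin{algorithmic}[1]
\STATE For each near pair $a,b$, find all vectors $x$ supported on $N(a)\cup N(b)$ such that $T_cx=0$ for every $c$ far from both $a$ and $b$. Let $Z$ be the span of all these vectors.
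\STATE Let $\mathcal X$ be the affine space of tensors $X$ such that $T-X$ is $G$-sparse, $[X_a,X_b]=0$ for all far pairs $a,b$, and $X_x=0$ for all $x\in Z$.
\WHILE{$\dim\mathcal X>0$}
\STATE Let $D\ne0$ be a difference of two points of $\mathcal X$, and let $W$ be the span of its fibers.
\STATE Find $\omega\in W$ such that $D_\omega$ is the orthogonal projection onto $W$.
\STATE $\mathcal X\leftarrow\{X\in\mathcal X:X_\omega=0\}$.
\ENDWHILE
\STATE {\bf Return} the single point of $\mathcal X$. (Report failure if some step has no solution.)
\end{algorithmic}
\end{algorithm}

\paragraph{Recovery method: } The method is Algorithm~\ref{alg}. Its commutator constraints are affine: with $S=T-X$, equation~\eqref{eq:far} gives $[X_a,X_b]=[T_a,T_b]-[S_a,T_b]-[T_a,S_b]$ for far $a,b$. The space $Z$ and the loop remove solutions whose rank is too large.

\paragraph{Computational complexity: } Every step is linear algebra with $O(n^3)$ unknowns, and every pass through the loop lowers $\dim\mathcal X$. The algorithm is deterministic and uses $n^{O(1)}$ arithmetic operations. It does not need to know $r$ or $\mu$.

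\section{Theoretical Guarantees}
We use the following forms of the conditions in~\cite{AJSN}.

\medskip\noindent\textbf{(L)} $\Lo$ is orthogonal of rank $r$, and $\|u_i\|_\infty\le\mu/\sqrt n$ for all $i$.

\smallskip\noindent\textbf{(S)} $\So$ is supported on $\bigcup_{\alpha\le B}A_\alpha\times A_\alpha\times A_\alpha$, where the blocks $A_\alpha\subseteq[n]$ are disjoint and $|A_\alpha|\le d$.

\begin{theorem}[Lower bound for every method]\label{thm:lower}
Let $A_1,\dots,A_r\subseteq[n]$ be disjoint sets of size $d$, and suppose that
\begin{equation}\label{eq:above}
\frac{d\mu^2}{n}>\frac1{r^2\sin^2(\pi/2r)}.
\end{equation}
Then some tensor $T$ has a continuum of distinct decompositions $T=L+S$ in which $L$ satisfies (L) and the support of $S$ is exactly $\bigcup_\alpha A_\alpha^3$. Condition~\eqref{eq:above} holds whenever $d\mu^2/n\ge4/\pi^2+1/r^2$.
\end{theorem}

Here the blocks have no overlap, and $B=r\le n^{2/3}r^{1/3}$. The example thus meets every hypothesis of~\cite[Theorem~1]{AJSN} except the bound on $d$. It is a single Cauchy frame. The next theorem shows that there is no other source of ambiguity.

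\begin{theorem}[Classification]\label{thm:class}
Let the blocks partition $[n]$, and let $\Lo$ be any orthogonal tensor. The following are equivalent.
\begin{enumerate}
\item[(a)] No other orthogonal tensor of the same or smaller rank agrees with $\Lo$ outside the blocks.
\item[(b)] $\Lo$ contains no full Cauchy frame each of whose axes is supported in a single block.
\end{enumerate}
When they hold, Algorithm~\ref{alg} returns $\Lo$ from $\Lo+\So$, for every $\So$ supported on the blocks.
\end{theorem}

In (b), different axes may lie in the same block or in different blocks.

\begin{theorem}[Recovery up to the threshold]\label{thm:upper}
Let $\Lo,\So$ satisfy (L) and (S), with known blocks and any $B$. Suppose that
\begin{equation}\label{eq:below}
\frac{d\mu^2}{n}\le\frac4{\pi^2}+\frac1{120\,r^2}.
\end{equation}
Then $\Lo$ is the only orthogonal tensor of rank at most $r$ that agrees with $T$ outside the blocks. Algorithm~\ref{alg} returns it, with uncovered coordinates treated as blocks of size one.
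\end{theorem}

\paragraph{Comparison with matrix methods: } The constant $4/\pi^2$ is particular to order three. For matrices under the same conditions, recovery is already impossible at $d\mu^2/n=2/r$. The same limit applies to tensor guarantees that use only the rank and column space of the flattenings. For order four with positive weights, recovery is possible for all $d\mu^2/n<1$. Appendix~\ref{app:orders} has the short proofs.

\paragraph{Unknown and overlapping blocks: } Our analysis works for a general graph $G$. This gives the following result, proved in Appendix~\ref{app:cor}.

\begin{corollary}[Unknown blocks]\label{cor:unknown}
Let $\Lo$ satisfy (L) and~\eqref{eq:below}. Let $\mathcal V$ consist of its scaled components $v_i$ and the differences $v_i-v_j$, $i\ne j$.
\begin{enumerate}
\item Suppose that no vector of $\mathcal V$ is supported within $6d$ consecutive coordinates. Let the blocks of $\So$ be intervals of length at most $d$, with any positions, number and overlaps. Then $\Lo$ can be computed from $T$ and $d$ in $n^{O(1)}$ arithmetic operations.
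\item Suppose that every vector of $\mathcal V$ has more than $4d^2$ nonzero entries, and let $\So$ satisfy (S). If $T=L+S$, where $L$ is orthogonal of rank at most $r$ and $S$ satisfies (S) for some choice of blocks, then $L=\Lo$.
\end{enumerate}
In neither statement can $4/\pi^2$ be replaced by a larger constant.
\end{corollary}

\subsection{Analysis of Cauchy frames}
Theorem~\ref{thm:upper} follows from the classification once we know how flat a Cauchy frame can be.

\begin{theorem}[Every frame is close to one of its axes]\label{thm:overlap}
A full Cauchy frame of $p$ vectors has a vector $v$ and an axis $e_\alpha$ with
\[
\frac{\ip{v,e_\alpha}^2}{\|v\|^2}\ \ge\ \frac4{\pi^2}\exp\Big(\frac1{48p^2}\Big)\ >\ \frac4{\pi^2}+\frac1{120p^2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a product of cross-ratios.} List the poles of $R$ and the roots of $R=t$ together as $x_1<\dots<x_m$. They alternate, and $2\le m\le2p$. For $1\le j<m$, the pair $\{x_j,x_{j+1}\}$ consists of a root $\lambda$ and a pole $z_\alpha$. Let $P_j=\ip{v(\lambda),e_\alpha}^2/\|v(\lambda)\|^2$.

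Write $R(x)-t=\frac{x-\lambda}{x-z_\alpha}\rho(x)$. The residue at $z_\alpha$ is $w_\alpha^2=(z_\alpha-\lambda)\rho(z_\alpha)$. Also, $\|v(\lambda)\|^2=-R'(\lambda)=\rho(\lambda)/(z_\alpha-\lambda)$. Hence $P_j=\rho(z_\alpha)/\rho(\lambda)$. The zeros and poles of $\rho$ are the remaining points $x_l$. Whichever of $x_j,x_{j+1}$ is the root, we get
\begin{equation}\label{eq:product}
\frac1{P_j}=\prod_{l\in[m]\setminus\{j,j+1\}}\Big(\frac{x_l-x_j}{x_l-x_{j+1}}\Big)^{(-1)^{l-j}}.
\end{equation}

Put $x_0=-\infty$ and $x_{m+1}=+\infty$. Let $\gamma_j=1/(x_{j+1}-x_j)$ for $0\le j\le m$, so that $\gamma_0=\gamma_m=0$. For distinct $j,l\in\{0,\dots,m\}$ of the same parity, with $\{j,l\}\ne\{0,m\}$, define
\[
Q_{jl}=Q_{lj}=\frac{(x_l-x_j)(x_{l+1}-x_{j+1})}{(x_l-x_{j+1})(x_{l+1}-x_j)},
\]
where the two factors that contain an infinite point, if any, are omitted. Grouping the factors of~\eqref{eq:product} in consecutive pairs gives $1/P_j=\prod_lQ_{jl}$, where $l$ runs over the indices in $\{0,\dots,m\}\setminus\{j\}$ with the parity of $j$. For $j<l$ we have
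\begin{equation}\label{eq:cross}
(\gamma_j+\gamma_l)(Q_{jl}-1)=\frac1{x_l-x_{j+1}}-\frac1{x_{l+1}-x_j}.
\end{equation}
To see this, let $g,s,g'$ be the successive distances between $x_j,x_{j+1},x_l,x_{l+1}$. Then $Q_{jl}-1=gg'/(s(g+s+g'))$, which gives~\eqref{eq:cross}. The case of one infinite point follows by taking a limit.

\emph{Step 2: a weighted average.} For $k\ge1$, let
\[
H_k=\sum_{j=1}^{m-k}\frac1{x_{j+k}-x_j}.
\]
Thus $H_1=\sum_j\gamma_j>0$, and $H_k=0$ for $k\ge m$. For even $k\ge2$, let $\kappa_k=1-k^{-2}$ and $\delta_k=\kappa_k-1-\log\kappa_k\ge0$. The inequality $\log(\kappa_kQ)\le\kappa_kQ-1$ can be written as $\log Q\le\delta_k+\kappa_k(Q-1)$. We apply it to $Q_{jl}$ with $k=l-j$, and use~\eqref{eq:cross}:
\begin{equation}\label{eq:avg}
\sum_{j=1}^{m-1}\gamma_j\log\frac1{P_j}=\sum_{j<l}(\gamma_j+\gamma_l)\log Q_{jl}
\le\sum_{k=2,4,\dots}\Big(2\delta_kH_1+\kappa_k(H_{k-1}-H_{k+1})\Big).
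\end{equation}
When $m$ is even, the right side also includes a term for the excluded pair $\{0,m\}$. That term is positive.

\emph{Step 3: comparison with equal spacing.} By Cauchy--Schwarz, $1/(x_{j+k}-x_j)\le k^{-2}(\gamma_j+\dots+\gamma_{j+k-1})$. Therefore $E_k:=H_1/k-H_k\ge0$. Clearly $E_1=0$ and $E_k\to0$.

For $k=3$ we need more. Two uses of the AM--GM inequality give
\[
\frac1{x_{j+3}-x_j}\le\frac13(\gamma_j\gamma_{j+1}\gamma_{j+2})^{1/3}\le\frac19\big(2\sqrt{\gamma_j\gamma_{j+1}}+\gamma_{j+2}\big).
\]
The adjacency matrix of the path on $m-1$ vertices has top eigenvalue $2\cos(\pi/m)\le2-4/m^2$. So $2\sum_j\sqrt{\gamma_j\gamma_{j+1}}\le(2-4/m^2)H_1$, and $E_3\ge4H_1/(9m^2)$.

We have $\kappa_k(\frac1{k-1}-\frac1{k+1})=2/k^2$, and the $\kappa_k$ increase, with $\kappa_4-\kappa_2=3/16$. Summation by parts over even $k\ge2$ gives
\[
\sum_k\kappa_k(H_{k-1}-H_{k+1})=H_1\sum_k\frac2{k^2}-\sum_k(\kappa_{k+2}-\kappa_k)E_{k+1}
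\le H_1\Big(\sum_k\frac2{k^2}-\frac1{12m^2}\Big).
\]
Finally, $\delta_k+k^{-2}=-\log\kappa_k$, and Wallis's formula states that $\prod_{k=2,4,\dots}\kappa_k=2/\pi$. Substituting into~\eqref{eq:avg},
\[
\frac1{H_1}\sum_{j=1}^{m-1}\gamma_j\log\frac1{P_j}\le2\log\frac\pi2-\frac1{12m^2}.
\]
The left side is a weighted average, so some $P_j$ is at least $\frac4{\pi^2}e^{1/(12m^2)}$. The theorem follows from $m\le2p$ and $12\pi^2<120$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A unit vector $e$ with at most $d$ nonzero entries has $\ip{u_i,e}^2\le d\mu^2/n$. By Theorem~\ref{thm:overlap} and~\eqref{eq:below},
\begin{equation}\label{eq:noframe}
\text{$\Lo$ contains no full Cauchy frame whose axes each have at most $d$ nonzero entries.}
\end{equation}
Add the uncovered coordinates as blocks of size one, and apply Theorem~\ref{thm:class}.
\end{proof}

\section{Conclusion}
Under known disjoint blocks, Cauchy frames are the only obstruction to recovering an orthogonal tensor, and they place the largest correctable block side at $(4/\pi^2)\,n/\mu^2$. Three questions remain open. (1) Is the bound~\eqref{eq:above} exact at every fixed rank? (2) Can the support conditions in Corollary~\ref{cor:unknown} be removed? Without them, our constant is only a limit on recovery under unknown blocks, and we have not shown that it is attained. (3) Our guarantees concern exact data. How stable is recovery under additional dense noise near the threshold?

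\appendix
\section{Identities for Cauchy frames and proof of Theorem~\ref{thm:lower}}\label{app:frames}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The definitions give, for real $\lambda\ne\lambda'$,
\begin{equation}\label{eq:gram}
\ip{v(\lambda),v(\lambda')}=-\frac{R(\lambda)-R(\lambda')}{\lambda-\lambda'},\qquad\|v(\lambda)\|^2=-R'(\lambda)>0.
\end{equation}
For complex $\lambda$, we have $\operatorname{Im}R(\lambda)=-\operatorname{Im}\lambda\cdot(\|v_\infty\|^2+\sum_\alpha w_\alpha^2/|\lambda-z_\alpha|^2)$. Hence the roots of $R=t$ are real and simple, and their vectors are orthogonal.

Between consecutive poles, $R$ decreases from $+\infty$ to $-\infty$, which gives exactly one root. If $v_\infty\ne0$, the same is true on both outer intervals, so there are $q+1$ roots. If $v_\infty=0$, the outer intervals are mapped bijectively onto $(-\infty,0)$ and $(0,\infty)$. There are then $q$ roots for $t\ne0$, and $q-1$ roots for $t=0$. This proves everything except~\eqref{eq:pencil}.

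Fix $x\in\R^n$ and $t\ne t'$, and consider the rational function
\[
\Phi(\lambda)=\big(x^\top v(\lambda)\big)^3\Big(\frac1{t-R(\lambda)}-\frac1{t'-R(\lambda)}\Big)
=\frac{(t'-t)\,\big(x^\top v(\lambda)\big)^3}{(t-R(\lambda))(t'-R(\lambda))}.
\]
By~\eqref{eq:gram}, its residues at the roots of $R=t$ add up to $C_t(x,x,x)$, and those at the roots of $R=t'$ add up to $-C_{t'}(x,x,x)$. At $z_\alpha$ it has at most a simple pole, with residue $(t'-t)\ip{x,e_\alpha}^3/w_\alpha$.

At infinity, $\Phi=O(|\lambda|^{-2})$. If $v_\infty\ne0$, this is because the numerator is bounded and $R$ grows linearly. If $v_\infty=0$, the numerator is $O(|\lambda|^{-3})$, and the denominator has size at least a constant times $|\lambda|^{-1}$, since $t,t'$ are not both zero. The residues therefore add up to zero. A symmetric tensor is determined by its cubic form, so~\eqref{eq:pencil} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
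Take $q=r$ and $v_\infty=0$, and set
\[
e_\alpha=\frac{\mathbf 1_{A_\alpha}}{\sqrt d},\qquad\psi_\alpha=\frac{(\alpha-\frac14)\pi}r,\qquad z_\alpha=-\cot\psi_\alpha,\qquad w_\alpha=\frac1{\sin\psi_\alpha}.
\]
For $\lambda=-\cot\phi$, we have $\lambda-z_\alpha=\sin(\phi-\psi_\alpha)/(\sin\phi\sin\psi_\alpha)$. Hence
\[
v(\lambda)=\sum_\alpha\frac{\sin\phi}{\sin(\phi-\psi_\alpha)}\,e_\alpha,\qquad
R(\lambda)=\sum_\alpha\big(\cot\psi_\alpha+\cot(\phi-\psi_\alpha)\big).
\]
For $0<\theta<3\pi/4$ and $i\in[r]$, let $\phi_i=\psi_i-\theta/r\in(0,\pi)$. We use the identity $\sum_{k=0}^{r-1}\cot(y+k\pi/r)=r\cot(ry)$ and its derivative. They show that the $r$ points $-\cot\phi_i$ all have level $t(\theta)=\sum_\alpha\cot\psi_\alpha-r\cot\theta$, and that the orthogonal tensor $L(\theta):=C_{t(\theta)}$ has weights and components
\[
\sigma_i=\frac{r\sin\phi_i}{\sin\theta}>0,\qquad u_i=\sum_\alpha\frac{\sin\theta}{r\sin(\phi_i-\psi_\alpha)}\,e_\alpha .
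\]
At $\theta=\pi/2$, each $\phi_i-\psi_\alpha$ is an odd multiple of $\pi/2r$. So by~\eqref{eq:above},
\[
\|u_i\|_\infty^2=\frac1{d\,r^2\sin^2(\pi/2r)}<\frac{\mu^2}n .
\]
By continuity, $L(\theta)$ satisfies (L) for all $\theta$ near $\pi/2$.

Let $D=\sum_\alpha\sin\psi_\alpha\,e_\alpha^{\otimes3}$, whose support is exactly $\bigcup_\alpha A_\alpha^3$, and let $T=L(\pi/2)+D$. By~\eqref{eq:pencil},
\[
T=L(\theta)+(1+r\cot\theta)\,D .
\]
For $\theta$ near $\pi/2$, these are distinct decompositions of the required kind. The last claim of the theorem follows from $1/\sin^2y<1+1/y^2$ for $0<y\le\pi/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:class}}
We first describe the pairs of orthogonal tensors whose sum is orthogonal. We then show that an ambiguity produces such a pair.

\begin{lemma}[Lines of orthogonal tensors]\label{lem:line}
Suppose that $L$, $D\ne0$ and $L+D$ are orthogonal. Write $D=\sum_\alpha e_\alpha^{\otimes3}/w_\alpha$, with orthonormal $e_\alpha$ and $w_\alpha>0$. Then at least one of the following holds.
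\begin{enumerate}
\item $L$ contains a full Cauchy frame whose axes are among the $e_\alpha$.
\item $L+D$ has larger rank than $L$, and $\omega=\sum_\alpha w_\alpha e_\alpha$ lies in $\ker L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the three tensors has commuting slices, so
\begin{equation}\label{eq:mixed}
[L_x,D_y]=[L_y,D_x]\qquad\text{for all }x,y\in\R^n.
\end{equation}
Let $f_\alpha=e_\alpha/w_\alpha$, so that $D_{f_\alpha}=f_\alpha f_\alpha^\top$. We use~\eqref{eq:mixed} in two ways.

First take $x=f_\beta$ and $y=f_\alpha$ with $\alpha\ne\beta$, and put $g=L(I,f_\alpha,f_\beta)$. We get $g(f_\alpha-f_\beta)^\top=(f_\alpha-f_\beta)g^\top$. So for some scalar $\tau_{\alpha\beta}$,
\begin{equation}\label{eq:resolvent}
L(I,f_\alpha,f_\beta)=\tau_{\alpha\beta}(f_\alpha-f_\beta).
\end{equation}
Next take $x\in\ker D$ and $y=f_\alpha$. Then $L_x$ commutes with $f_\alpha f_\alpha^\top$, so
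\begin{equation}\label{eq:eig}
f_\alpha\text{ is an eigenvector of }L_x\text{ for every }x\in\ker D.
\end{equation}

\emph{Classes of axes.} Let $M_{i\alpha}=\ip{v_i,f_\alpha}$ and $K_\alpha=\{i:M_{i\alpha}\ne0\}$. The inner product of~\eqref{eq:resolvent} with $v_i$ is
\begin{equation}\label{eq:M}
M_{i\alpha}M_{i\beta}=\tau_{\alpha\beta}(M_{i\alpha}-M_{i\beta}).
\end{equation}
If $\tau_{\alpha\beta}=0$, then $K_\alpha\cap K_\beta=\emptyset$. If $\tau_{\alpha\beta}\ne0$, then $K_\alpha=K_\beta$. Group the axes with nonempty $K_\alpha$ into classes according to this set. Each axis with empty $K_\alpha$ forms a class by itself.

We claim that for each class $J$, with common set $K$, the set $\{v_i:i\in K\}$ is a Cauchy frame with axes and weights $(e_\alpha,w_\alpha)_{\alpha\in J}$. If $K$ is empty, it is the deficient frame on one axis. So assume that $K\ne\emptyset$.

\emph{The components lie in one frame.} For distinct $\alpha,\beta\in J$ we have $\tau_{\alpha\beta}\ne0$, and~\eqref{eq:M} gives $1/M_{i\beta}-1/M_{i\alpha}=1/\tau_{\alpha\beta}$ for all $i\in K$. The right side is nonzero and does not depend on $i$. So there are reals $\lambda_i$ and distinct reals $z_\alpha$ with
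\[
M_{i\alpha}=\frac1{\lambda_i-z_\alpha}\qquad(i\in K,\ \alpha\in J).
\]
The vectors $v_i$, $i\in K$, are orthogonal to all axes outside $J$. Now let $x\in\ker D$ and $\alpha\in J$. For $i\in K$, the eigenvectors $u_i$ and $f_\alpha$ of $L_x$ are not orthogonal, so they have the same eigenvalue. Thus $\ip{v_i,x}$ does not depend on $i\in K$. These $v_i$ therefore have a common projection $v_\infty$ onto $\ker D$, and $v_i=v(\lambda_i)$. They are distinct and orthogonal, so by~\eqref{eq:gram} all the $\lambda_i$ have the same level $t$.

\emph{No vector of the frame is missing.} Let $U=\spn\{v_i:i\in K\}$. Note that $L(I,f_\alpha,x)\in U$ for every $\alpha\in J$ and every $x$. Suppose that $R=t$ has a further root $\lambda$. Then $v(\lambda)\perp U$, while $\ip{v(\lambda),f_\alpha}=1/(\lambda-z_\alpha)$ for $\alpha\in J$. There are three cases.
\begin{itemize}
\item If $J$ has two elements $\alpha\ne\beta$, then $f_\alpha-f_\beta\in U$ by~\eqref{eq:resolvent}. This forces $z_\alpha=z_\beta$.
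\item If $J=\{\alpha\}$ and $v_\infty\ne0$, then~\eqref{eq:eig} gives $L_{v_\infty}f_\alpha=\|v_\infty\|^2f_\alpha$. So $f_\alpha\in U$, which forces $1/(\lambda-z_\alpha)=0$.
\item If $J=\{\alpha\}$ and $v_\infty=0$, then $R=t$ has at most one root.
\end{itemize}
Each case is contradictory, and the claim is proved.

\emph{Conclusion.} If one of the frames is full, the first alternative holds. Otherwise every class has $v_\infty=0$ and $t=0$. Then $L=L^\circ+\sum_JC_0^J$, where the components of $L^\circ$ are orthogonal to all axes, and the frames of class $J$ lie in the span of its own axes. By~\eqref{eq:pencil}, $L+D=L^\circ+\sum_JC_1^J$. This is an orthogonal decomposition with one more component in each class. Finally, $\omega$ is orthogonal to the components of $L^\circ$, and $\ip{v(\lambda_i),\omega}=R(\lambda_i)=0$ for the other components of $L$.
\end{proof}

Now fix a graph $G$. Call a vector $x$ \emph{spread} if for every near pair $a,b$ there is a coordinate $c$, far from both, with $x(c)\ne0$. Call an orthogonal tensor \emph{spread} if all the vectors $v_i$ and $v_i-v_j$, $i\ne j$, are spread.

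\begin{lemma}[Sparse differences are orthogonal]\label{lem:lin}
Let $L$ be a spread orthogonal tensor of rank $r$, let $T-L$ be $G$-sparse, and let $Z$ be as in Algorithm~\ref{alg}. Then $Z\subseteq\ker L$. Moreover, let $D$ be $G$-sparse, and suppose that either
\begin{enumerate}
\item[(i)] $L+D$ is orthogonal, or
\item[(ii)] $[(L+D)_a,(L+D)_b]=0$ for all far pairs $a,b$, and $D_x=0$ for all $x\in Z$.
\end{enumerate}
Then $D$ and $L+D$ are orthogonal, and each component of $D$ is supported on a clique of $G$.
\end{lemma}

\begin{proof}
Let $a,b$ be near, let $x$ be supported on $N(a)\cup N(b)$, and let $c$ be far from both. Then $(T-L)_cx=0$, so $T_cx=\sum_iv_i(c)\ip{u_i,x}u_i$. Each $v_i$ is spread, so this vanishes for all such $c$ exactly when $x\in\ker L$. Hence $Z$ is spanned by the vectors of $\ker L$ that are supported on some set $N(a)\cup N(b)$ with $a,b$ near.

\emph{From far pairs to all pairs.} Under either hypothesis, \eqref{eq:far} gives
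\begin{equation}\label{eq:ab}
[L_a,D_b]=[L_b,D_a]
\end{equation}
for far $a,b$. Extend $u_1,\dots,u_r$ to an orthonormal basis, and put $v_i=0$ for $i>r$. Fix $i,j\in[n]$, and let $x=v_i-v_j$ and $y=D(I,u_i,u_j)$. In this basis, the $(i,j)$ entry of~\eqref{eq:ab} reads
\[
x(a)y(b)=x(b)y(a).
\]
If $x=0$, this holds for all $a,b$. Otherwise $x$ is spread. Given a near pair $a,b$, choose $c$ far from both with $x(c)\ne0$. The equations for $(a,c)$ and $(b,c)$ give $y(a)=x(a)y(c)/x(c)$ and $y(b)=x(b)y(c)/x(c)$, and these imply the equation for $(a,b)$. So~\eqref{eq:ab} holds for all pairs, and
\[
[(L+D)_a,(L+D)_b]=[D_a,D_b]\qquad\text{for all }a,b.
\]
Thus $D$ is orthogonal if and only if $L+D$ is. In case (i), both are orthogonal.

\emph{Case (ii).} We must show that $\Xi=[D_a,D_b]$ vanishes for each near pair $a,b$. Let $c$ be far from both, so that $D_c$ commutes with $D_a$ and $D_b$. By the Jacobi identity and~\eqref{eq:ab},
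\begin{align*}
[L_c,\Xi]&=[[L_c,D_a],D_b]-[[L_c,D_b],D_a]\\
&=[[L_a,D_c],D_b]-[[L_b,D_c],D_a]
=\big[\,[L_a,D_b]-[L_b,D_a],\,D_c\big]=0 .
\end{align*}
So $(v_i(c)-v_j(c))\,u_i^\top\Xi u_j=0$. For $i\le r$ and $j\ne i$, we can choose $c$ to make the first factor nonzero. Also $u_i^\top\Xi u_i=0$, because $\Xi$ is skew-symmetric. The columns of $\Xi$ therefore lie in $\ker L$. They are supported on $N(a)\cup N(b)$, so they lie in $Z$. But they are combinations of fibers of $D$, and these are orthogonal to $Z$ by hypothesis. Hence $\Xi=0$.

\emph{Supports.} Let $f$ be a scaled component of $D$ with $f(a)\ne0$. Then $f=D_af/f(a)$ is supported on $N(a)$. This holds for every $a$ in the support of $f$, so the support is a clique.
\end{proof}

\begin{theorem}[General corruption graphs]\label{thm:graph}
Let $\Lo$ be a spread orthogonal tensor, and let $T-\Lo$ be $G$-sparse. Suppose that $\Lo$ contains no full Cauchy frame each of whose axes is supported on a clique of $G$. Then every orthogonal $L\ne\Lo$ for which $T-L$ is $G$-sparse has larger rank than $\Lo$, and Algorithm~\ref{alg} returns $\Lo$.
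\end{theorem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:lin}(i) to $\Lo$ and $D=L-\Lo$, and then apply Lemma~\ref{lem:line}. Its first alternative is excluded by hypothesis, so $L$ has larger rank.

For the algorithm, we have $\Lo\in\mathcal X$ at the start, because $Z\subseteq\ker\Lo$. Suppose that $\Lo\in\mathcal X$ when a pass of the loop begins. Then $\Lo+D\in\mathcal X$, so Lemma~\ref{lem:lin}(ii) applies, and again the second alternative of Lemma~\ref{lem:line} holds. Here $W$ is the span of the $e_\alpha$, and $D_x=\sum_\alpha w_\alpha^{-1}\ip{e_\alpha,x}e_\alpha e_\alpha^\top$. So the algorithm finds exactly $\omega=\sum_\alpha w_\alpha e_\alpha$, which lies in $\ker\Lo$. The new constraint keeps $\Lo$ and removes $\Lo+D$. The loop therefore ends with $\mathcal X=\{\Lo\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Suppose that (b) fails because of a full frame $F_t$. The other components of $\Lo$ are orthogonal to $\spn F_t$, and this span contains $F_{t'}$ for every $t'$. So for $t'\ne t$, the tensor $\Lo-C_t+C_{t'}$ is orthogonal, of no larger rank. By~\eqref{eq:pencil} it differs from $\Lo$, and only inside the blocks. Thus (a) fails.

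Now assume (b). By Theorem~\ref{thm:graph}, it is enough to show that $\Lo$ is spread. For a partition, a vector is spread unless it is supported in a single block. We exclude this using frames with one axis, $w_1=1$ and $z_1=0$.

If $v_i$ is supported in a block, then $\{v_i\}$ is the full frame with $e_1=u_i$, $v_\infty=0$ and $t=\sigma_i$.

If $v_i-v_j$ is supported in a block, let $e_1$ be its direction. Write $v_i=v_\infty+s_ie_1$ and $v_j=v_\infty+s_je_1$, with $v_\infty\perp e_1$. Since $v_i$ and $v_j$ are nonzero and orthogonal, $s_i$, $s_j$ and $v_\infty$ are nonzero. So $v_i=v(1/s_i)$ and $v_j=v(1/s_j)$. By~\eqref{eq:gram} they have the same level, and they make up the whole of that full frame.

Both cases contradict (b).
\end{proof}

\subsection{Short proof of Corollary~\ref{cor:unknown}}\label{app:cor}
By~\eqref{eq:noframe} and Theorem~\ref{thm:graph}, it is enough to find a graph $G$ with three properties: the perturbations are $G$-sparse, all cliques have at most $d$ vertices, and $\Lo$ is spread.

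For the first statement, join $a$ and $b$ when $|a-b|<d$. This graph depends only on $n$ and $d$, and its cliques have at most $d$ vertices. Near coordinates differ by at most $2d-2$. So for a near pair $a,b$, all coordinates near $a$ or $b$ lie in a window of length less than $6d$. Hence $\Lo$ is spread.

For the second statement, complete the blocks of $\So$ and those of $S$ to two partitions of $[n]$ by adding singletons. Join $a$ and $b$ when they share a block in either partition. At most $2d^2$ coordinates are near a given one, so $\Lo$ is spread. Suppose that a clique contains $a,b$ in different blocks of the first partition. Then they share a block of the second. Every other vertex of the clique is separated from $a$ or from $b$ by the first partition, so it lies in that same block of the second. Thus every clique lies in a block.

For sharpness, consider the tensors of Theorem~\ref{thm:lower}, with intervals as blocks. Each coefficient $w_\alpha/(\lambda-z_\alpha)$ is nonzero and injective in $\lambda$, so every vector of $\mathcal V$ has exactly $rd$ nonzero entries. The two support conditions therefore hold for $r>6$ and for $r>4d$, respectively. Let $r\to\infty$. \qed

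\section{Matrices and tensors of order four}\label{app:orders}
\paragraph{Matrices: } Take $r$ disjoint blocks of size $d$, with normalized indicator vectors $e_\alpha$. Let
\[
u_i=\frac1{\sqrt r}\sum_{\alpha=1}^r\Big(\cos\frac{2\pi i\alpha}r+\sin\frac{2\pi i\alpha}r\Big)e_\alpha,\qquad i\in[r].
\]
These are orthonormal, since the coefficients form the discrete Hartley matrix, and $\|u_i\|_\infty^2\le2/(rd)$. They are thus $\mu$-incoherent once $d\mu^2/n\ge2/r$. The matrix $\sum_iu_iu_i^\top=\sum_\alpha e_\alpha e_\alpha^\top$ vanishes outside the blocks, so it cannot be distinguished from its positive multiples. Similarly, for small $s$ the tensors $\sum_iu_i^{\otimes3}+s\,e_1^{\otimes3}$ agree outside the blocks, and their flattenings all have rank $r$ and the same column space.

\paragraph{Order four: } Let $L=\sum_i\sigma_iu_i^{\otimes4}$, with orthonormal $u_i$ and $\sigma_i>0$. Let known blocks partition $[n]$, and suppose that $d\mu^2/n<1$, so that no $u_i$ is supported in a block. The matrices $L(:,:,a,b)$, for $a,b$ in different blocks, are uncorrupted. They have eigenvectors $u_i$, with lists of eigenvalues $(\sigma_iu_i(a)u_i(b))_{a,b}$, and no list is zero.

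Suppose that the lists of $i\ne j$ coincide, and put $x=\sqrt{\sigma_i}\,u_i$ and $y=\sqrt{\sigma_j}\,u_j$. The restrictions to distinct blocks $A,A'$ satisfy $x_Ax_{A'}^\top=y_Ay_{A'}^\top$. Hence $\ip{x_A,y_A}\ip{x_{A'},y_{A'}}=\|x_A\|^2\|x_{A'}\|^2$. Since $x$ meets at least two blocks, the numbers $\ip{x_A,y_A}$ with $x_A\ne0$ are nonzero and have one sign. This contradicts $\ip{x,y}=0$. The lists are therefore distinct, and simultaneous diagonalization recovers every term $\sigma_iu_i^{\otimes4}$.

\end{document}
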